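# Variable importance for life years lost with weakly dependent binary covariates: How many covariate regressions can be wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of a covariate for the treatment effect on life years lost can be measured by a partially linear projection of the conditional average treatment effect. The available theory requires the regression of that covariate on the others to be estimated at rate $o(n^{-1/4})$. A ranking of $d$ covariates involves $d$ such regressions, and we show that they can correct each other. We consider $d\le n$ weakly dependent binary covariates with conditional probabilities in $[\eta,1-\eta]$, and we assume second-order rate conditions on the survival nuisance estimators. For every vector of error bounds on the $d$ regressions, we determine the minimax rate up to a factor $n^{o(1)}$. In particular, there is an explicit constant $c^*(\eta)$ with the following property. For $c<c^*(\eta)$, an unknown set of $c\log_2 n$ regressions can be arbitrarily wrong, and every importance measure still has an efficient estimator, provided the other regressions are accurate in aggregate. For $c>c^*(\eta)$, no estimator is uniformly root-$n$ consistent. The constant equals $1/2$ exactly when $\eta(1-\eta)\le 1/16$, and it tends to one as $\eta\to1/2$. Examples show that the protection is lost if weak dependence is dropped or if one covariate is continuous.

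## 1 Introduction

Register studies often ask which patient characteristics modify the effect of a treatment, and many of the candidates are indicators of earlier diagnoses. Ziersen and Martinussen (2025) compared two antidepressants through the time lost due to non-response, in the presence of competing events. They ranked fourteen covariates, thirteen of them binary, using the best partially linear projection of the conditional average treatment effect (CATE) proposed in Ziersen and Martinussen (2024). Their estimator for covariate $X_l$ uses a fit $\hat E^l$ of $E^l=E(X_l\mid X_{-l})$, and their Theorem 2 requires $\|\hat E^l-E^l\|=o_p(n^{-1/4})$. The squared error of this fit enters the denominator of the estimator as a bias, so double robustness offers no protection against it.

Conditions of this kind are known to be optimal in several problems where nuisance estimators are treated as black boxes (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharper rates in the partially linear model by separating approximation and stochastic errors. These results concern the nuisance parameters in the influence function of one target. An analyst who ranks covariates has more information, since a regression has been fitted for every covariate.

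For binary covariates these regressions are the full conditional distributions, which overdetermine the joint law (Besag, 1974). Related redundancy between two conditional models underlies doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010). Heckerman et al. (2000) combine fitted conditionals through a Gibbs sampler, and Koehler et al. (2024) prove that such a sampler, started at the data, learns the joint law under spectral conditions.

In this paper, we determine the value of this redundancy for inference on variable importance. Under a positivity condition and a weak dependence condition on the binary covariates, and rate conditions on the survival fits, we find the minimax rate for every vector of regression errors, up to a factor $n^{o(1)}$. One estimator attains it without knowing the errors. It can be efficient for $X_l$ when $\hat E^l$ is useless, together with logarithmically many other regressions. When all regressions are equally accurate and $d\ge2+\log_2n$, the exponent $1/4$ cannot be lowered.

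The limit is set by rare covariate patterns. For the average treatment effect with an unrestricted discrete covariate, root-$n$ estimation is possible up to about $\sqrt n\log n$ categories (Zeng et al., 2024; Tan and Syrgkanis, 2026), which corresponds to $\frac12\log_2n$ binary covariates. Here each covariate must vary given the others. This restricts the rare patterns through an isoperimetric inequality and produces a change of regime at conditional variance $1/16$.

Section 2 gives the notation, and Section 3 defines the target and the minimax problem. Section 4 constructs the estimator. Section 5 gives the lower bounds and the threshold, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Notation and setup

Let $T$ be an event time with cause $\Delta\in\{1,2\}$, let $A$ be a binary treatment, and let $X\in\{0,1\}^d$ with $2\le d\le n$. The censoring time $C$ is independent of $(T,\Delta)$ given $(A,X)$. We observe $n$ independent copies of $O=(T\wedge C,\ \mathbb 1(T\le C)\Delta,\ A,\ X)\sim P$. Both $P$ and $d$ may depend on $n$. Time is scaled so that the horizon is one.

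Given $(A,X)$, write $\Lambda_1,\Lambda_2,\Lambda_c$ for the cumulative hazards, $S$ and $S_C$ for the event and censoring survival functions, and $F_j$ for the cumulative incidence functions. Let $M_i$ be the counting process martingale of cause $i$, and $\pi(a\mid x)$ the propensity score. We assume that $\pi$, $S$ and $S_C$ are positive up to the horizon.

We write $[d]=\{1,\dots,d\}$, $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$. The empirical mean is $\mathbb P_n$, and $\mathbb E$ is expectation over the sample. For a binary vector, $|w|$ is the number of ones. The letter $K$ denotes positive constants that depend only on the constants $\eta,\gamma,M$ below. All bounds are for $n$ above a threshold depending on the same constants.

## 3 Causal estimand and nuisance parameters

Fix a cause $j$. Under consistency and exchangeability, the CATE on the time lost due to that cause is
$$\tau(x)=\int_0^1\{F_j(t\mid1,x)-F_j(t\mid0,x)\}\,dt .$$
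The importance of $X_l$ is $\Omega^l=\Gamma^l/\chi^l$, where
$$\Gamma^l=E\{\operatorname{cov}(X_l,\tau(X)\mid X_{-l})\},\qquad \chi^l=E\{\operatorname{var}(X_l\mid X_{-l})\}.$$
Suppressing the conditioning on $(A,X)$, define
$$\varphi=\tau(X)+\frac{2A-1}{\pi(A\mid X)}\sum_{i=1,2}\int_0^1\frac{H_{ij}(s)}{S_C(s)}\,dM_i(s),\qquad H_{ij}(s)=\int_s^1\Big\{\mathbb 1(i=j)-\frac{F_j(t)-F_j(s)}{S(s)}\Big\}dt .$$
Let $\tau^l=E\{\tau(X)\mid X_{-l}\}$. By Lemma 2 of Ziersen and Martinussen (2025), the efficient influence function of $\Omega^l$ in the nonparametric model is
$$\tilde\psi^l=\frac{\phi_\Gamma-\Omega^l\phi_\chi}{\chi^l},\qquad \phi_\Gamma=(\varphi-\tau^l)(X_l-E^l),\qquad\phi_\chi=(X_l-E^l)^2 .$$
We call an estimator efficient if it is asymptotically linear with this influence function.

We are given fits $\hat E^1,\dots,\hat E^d$, which need not be compatible with any joint law. We are also given fits of $(\Lambda_1,\Lambda_2,\Lambda_c,\pi)$, which yield $\hat\tau$ and $\hat\varphi$. All fits are treated as fixed, as when they come from independent data. Fix $\eta\in(0,1/2)$, $\gamma>1$ and $M\ge8$, and write $\operatorname{Ent}_\mu f=E_\mu(f\log f)-E_\mu f\log E_\mu f$.

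**Assumption A (Covariates).**

- **A1** (Positivity). Every $x$ has positive probability, and $\eta\le E^m\le1-\eta$ for all $m$.
- **A2** (Weak dependence). For every $D\subsetneq[d]$ and every $x_D$, the law $\mu$ of the remaining covariates given $X_D=x_D$ satisfies
$$\operatorname{Ent}_\mu f\le\gamma\sum_{m\notin D}E_\mu\{\operatorname{Ent}_\mu(f\mid X_{-m})\}\qquad\text{for all }f\ge0 .$$

**Assumption B (Survival fits).**

- **B1.** $|\hat\varphi|\le M$ and $|\hat\tau|\le M$.
- **B2.** $\rho:=E|E(\hat\varphi\mid X)-\tau(X)|\le Mn^{-1/2}$.
- **B3.** $\delta:=\|\hat\tau-\tau\|\le Mn^{-1/4}$.

Assumption A1 says that $\operatorname{var}(X_m\mid X_{-m})\ge\eta(1-\eta)$. Assumption A2 is known as approximate tensorization of entropy (Caputo et al., 2015). Independent covariates satisfy it with constant one. If a product law is multiplied by a function with values in $[b_1,b_2]$, the constant is at most $b_2/b_1$. This is the perturbation argument of Holley and Stroock (1987): each entropy term is an infimum, over constants $c$ or functions $c(x_{-m})$, of the integral of $f\log(f/c)-f+c\ge0$. Thus A2 allows interactions of every order.

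Assumption B2 bounds the second-order remainder of the average treatment effect in absolute value, which is the form used in the proof of Theorem 2 of Ziersen and Martinussen (2025). Assumption B3 replaces their rate condition on a regression estimate of $\tau^l$. We do not use that regression.

For $\varepsilon\in[0,1]^d$, let $\mathcal P_n(\varepsilon)$ be the set of laws that satisfy A, B and $\|\hat E^m-E^m\|\le\varepsilon_m$ for all $m$. The minimax risk is
$$\mathfrak R_n^l(\varepsilon)=\sup_{\text{fits}}\ \inf_{\hat\Omega}\ \sup_{P\in\mathcal P_n(\varepsilon)}\mathbb E|\hat\Omega-\Omega^l(P)| .$$
To describe it, count the patterns that are rare under $k$ independent Bernoulli$(\eta)$ variables:
$$N_n(k)=\#\{w\in\{0,1\}^k:\ \eta^{|w|}(1-\eta)^{k-|w|}\le1/n\}.$$
The rate will be $n^{-1/2}+r_n$, up to a factor $n^{o(1)}$, where
$$r_n=\min\bigg[\varepsilon_l^2,\ \min_{B\subseteq[d]\setminus\{l\}}\Big\{\frac{N_n(|B|)}n+\sum_{m\notin B\cup\{l\}}\varepsilon_m^2\Big\}\bigg].\tag{1}$$
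The first entry is the cost of using $\hat E^l$. The second is the cost of discarding $\hat E^l$ and the regressions in $B$, and relying on the rest.

## 4 Estimation and inference

Truncate each $\hat E^m$ to $[\eta,1-\eta]$, which does not increase its error. Put $L=\lceil\log^2n\rceil$ and split the sample into four folds of size $n_1=\lfloor n/4\rfloor$.

Consider a set $B\subseteq[d]\setminus\{l\}$ with $|B|\le\log_2n$, and let $G=[d]\setminus(B\cup\{l\})$. Write $z=x_{-l}=(s,y)$, where $s=x_B$ is called the stratum and $y=x_G$. Define
$$p_s=P(X_B=s),\qquad\vartheta_s=P(X_l=1\mid X_B=s),\qquad P_{bs}(y)=P(X_G=y\mid X_l=b,X_B=s).$$
Bayes' rule gives $E^l(z)=\Phi\{\vartheta_s,u(z)\}$, where
$$\Phi(\vartheta,u)=\frac{\vartheta u}{\vartheta u+(1-\vartheta)(1-u)},\qquad u(z)=\frac{P_{1s}(y)}{P_{0s}(y)+P_{1s}(y)} .$$
The regressions in $G$ determine $u$, so only one number per stratum remains to be learned.

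**Step 1 (fold 1).** For each $(b,s)$, start at the first observation with $X_l=b$ and $X_B=s$. If there is none, start at $y=0$. Make $L|G|$ Gibbs updates, each choosing $m\in G$ uniformly and redrawing $x_m$ from Bernoulli$\{\hat E^m(x_{-m})\}$. Let $Q_{bs}$ be the law of the final $y$ given the start, and put $\hat u(z)=Q_{1s}(y)/\{Q_{0s}(y)+Q_{1s}(y)\}$.

**Step 2 (fold 2).** Let $n_s$ be the number of observations in stratum $s$, and $R_s=\lfloor n_s/(2L)\rfloor$. If $R_s<2L^5$, put $\tilde E_{B,1}=\tilde E_{B,2}=1/2$ on the stratum. Otherwise call the stratum *used*, and form $2R_s$ disjoint groups of $L$ of its observations in index order. For a group with $X_l$-values $b_1,\dots,b_L$, set
$$U(z)=\sum_{i=1}^Lb_ia_i\prod_{i'<i}(1-a_{i'}),\qquad a_i=b_i\hat u(z)+(1-b_i)\{1-\hat u(z)\}.$$
Let $\tilde E_{B,1}$ and $\tilde E_{B,2}$ be the averages of $U$ over the first and the last $R_s$ groups.

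**Step 3 (fold 3).** The candidates are the pairs $(\tilde E_{B,1},\tilde E_{B,2})$ for all such $B$, and the pair $(\hat E^l,\hat E^l)$. Select the candidate $(\tilde E_1,\tilde E_2)$ that minimizes the fold average of $(X_l-\tilde E_1)(X_l-\tilde E_2)$.

**Step 4 (fold 4).** Writing $x=(x_l,z)$, put $\hat\tau'(z)=\hat\tau(1,z)-\hat\tau(0,z)$ and $\tilde\tau^l(z)=\hat\tau(0,z)+\tilde E_2(z)\hat\tau'(z)$. Average
$$\tilde\phi_\Gamma=(\hat\varphi-\tilde\tau^l)(X_l-\tilde E_1),\qquad\tilde\phi_\chi=(X_l-\tilde E_1)(X_l-\tilde E_2)$$
over the fold.

Rotate the roles of the folds and average the four results to obtain $\tilde\Gamma$ and $\tilde\chi$. Truncate $\tilde\chi$ from below at $\eta(1-\eta)/2$, and put $\tilde\Omega^l=\tilde\Gamma/\tilde\chi$. Let $\tilde\sigma^2$ be the corresponding cross-fitted average of $(\tilde\phi_\Gamma-\tilde\Omega^l\tilde\phi_\chi)^2/\tilde\chi^2$.

The statistic $U\in[0,1]$ is the probability that the first accepted $b_i$ equals one, when $b_i$ is accepted with probability $a_i$. It is a truncated version of the two-coin algorithm of Gonçalves et al. (2017), and it is almost unbiased for the nonlinear quantity $\Phi(\vartheta_s,\hat u)$. Using two copies, as in Newey and Robins (2018), keeps its variance out of the bias of $\tilde\Omega^l$.

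Let $\kappa_n=\exp\{K(\log\log n)^2\}$ with $K$ sufficiently large. Define $\bar r_n$ as in (1), with $N_n$ multiplied by $\kappa_n$ and the sum multiplied by $L$. Then $r_n\le\bar r_n\le\kappa_nr_n$.

**Theorem 1.** *For all fits, all $\varepsilon$ and all $P\in\mathcal P_n(\varepsilon)$,*
$$\mathbb E|\tilde\Omega^l-\Omega^l|\le K(n^{-1/2}+\bar r_n).$$
*Suppose in addition that $\bar r_n+\rho=o(n^{-1/2})$, $|\varphi|\le M$ and $\|\hat\varphi-\varphi\|\to0$. Then*
$$\tilde\Omega^l-\Omega^l=\mathbb P_n\tilde\psi^l+o_p(n^{-1/2}).$$
*If also $\|\tilde\psi^l\|$ is bounded away from zero, then $\sqrt n(\tilde\Omega^l-\Omega^l)/\tilde\sigma\to\mathcal N(0,1)$ in distribution.*

*Proof.* See Appendix A. ∎

The estimator uses $\eta$, but it does not use $\varepsilon$, $\gamma$ or $M$.

## 5 Lower bounds

The next result covers testing as well as estimation, since covariates are ranked through tests of $\Omega^l=0$. Let $\zeta_n=\exp(-K\sqrt{\log n}\,\log\log n)$ with $K$ sufficiently large.

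**Theorem 2.** *For every $d\le n$, $l$ and $\varepsilon$, there are fits for which the following holds. Any test of $\Omega^l=0$ against $\Omega^l\ge\zeta_nr_n$ over $\mathcal P_n(\varepsilon)$ has maximal type I and type II errors whose sum is at least $1-o(1)$. Moreover,*
$$K^{-1}(n^{-1/2}+\zeta_nr_n)\le\mathfrak R_n^l(\varepsilon)\le K(n^{-1/2}+\kappa_nr_n).$$
*The lower bounds hold even in a randomized trial with known censoring distribution.*

*Proof.* See Appendix B. ∎

If all $\varepsilon_m$ are equal and $d\ge2+\log_2n$, then $r_n\ge\varepsilon_l^2/2$ by (2) below. The exponent $1/4$ therefore cannot be lowered for all regressions at once. The condition can, however, be removed for some of them. Let $H$ be the binary entropy in bits, and put
$$I_\eta(x)=-x\log_2\eta-(1-x)\log_2(1-\eta),\qquad \frac1{c^*(\eta)}=\max_{1/2\le x\le1}\min\{2H(x),I_\eta(x)\}.$$

**Corollary 1.**

*(a) Assume A and B, with $\rho=o(n^{-1/2})$, $|\varphi|\le M$ and $\|\hat\varphi-\varphi\|\to0$. Let $c<c^*(\eta)$, and suppose that some unknown set $B$ with $|B|\le c\log_2n$ satisfies*
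$$\sum_{m\notin B}\|\hat E^m-E^m\|^2=o(n^{-1/2}/\log^2n).$$
*Then $\tilde\Omega^l$ is efficient for each $l$, including $l\in B$.*

*(b) Let $c>c^*(\eta)$. Let $\varepsilon_m=1$ for $m=l$ and for $\lceil c\log_2n\rceil$ other indices, and let $\varepsilon_m=0$ otherwise. Then $\mathfrak R_n^l(\varepsilon)\ge n^{-1/2+c'}$ for some $c'>0$ and all sufficiently large $n$.*

*Proof.* See Appendix C. ∎

Since $2H(x)\le2$ with equality only at $x=1/2$, we have $c^*(\eta)=1/2$ exactly when $I_\eta(1/2)\ge2$, that is, when $\eta(1-\eta)\le1/16$. For more balanced covariates the threshold is larger. For example, $c^*(1/4)\approx0.62$, and $c^*(\eta)\to1$ as $\eta\to1/2$.

Neither weak dependence nor the restriction to binary covariates can simply be omitted.

**Proposition 1.** *The lower bounds of Theorem 2 hold with $\varepsilon_l^2$ in place of $r_n$ in either of the following cases.*

*(a) Assumption A2 is dropped, $d\ge K\log^2n$, and $\varepsilon_m=1/n$ for all $m\ne l$.*

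*(b) One covariate other than $X_l$ takes values in $[-1,1]$ and is exempt from A1, and $\varepsilon_m=0$ for all $m\ne l$.*

*Proof.* See Appendix C. ∎

## 6 Discussion

Under Assumptions A and B, the accuracy of a variable importance estimate is governed by all the fitted covariate regressions through (1). This includes regressions that do not appear in its influence function. A black-box lower bound for one estimand can thus be too pessimistic when several estimands are analysed together.

The bounds differ by a factor $n^{o(1)}$, and the case $c=c^*(\eta)$ is not resolved. The tuning in Section 4 was chosen for the proofs and is far too conservative for practical sample sizes. Direct computation is polynomial in $n$ when $d=O(\log n)$, but exponential in $d$ in general. Finally, the antidepressant study treats age as numeric, so Theorem 1 does not apply to it as it stands. Proposition 1(b) shows that an extension to continuous covariates needs more than fits of their conditional means.

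## Appendix A: Proof of the upper bound

Put $\theta=(1-\eta)/\eta$. For a given $k$, let $\mathcal V_i=\{w\in\{0,1\}^k:|w|\ge i\}$ and $\omega_i=\eta^i(1-\eta)^{k-i}$. We use
$$|\mathcal V_{i-1}|\le(k+1)|\mathcal V_i|\quad(i\le k),\qquad N_n(k)\ge n/2\quad(k\ge\log_2n).\tag{2}$$
The second bound holds because $\omega_i\le2^{-k}$ for $i\ge k/2$. Call a stratum *rare* if $p_s<8L^6/n_1$, and *common* otherwise.

**Lemma A.1.** *If $k=|B|\le\log_2n$, the rare strata have total probability at most $\kappa_n\{1+N_n(k)\}/n$.*

*Proof.* Let $t=8L^6/n_1$, and assume that some stratum is rare. Let $\mathcal A$ consist of all rare strata, or of $\lfloor1/(2t)\rfloor$ of them if there are more. Then $t|\mathcal A|\le1/2$, and the probability in question is at most $4t|\mathcal A|$.

Let $i\ge0$ be minimal with $|\mathcal V_i|\le|\mathcal A|$, so that $|\mathcal A|\le(k+1)|\mathcal V_i|$. Harper's (1966) theorem states that at least $|\mathcal V_{i-h}|$ points lie within Hamming distance $h$ of any set with at least $|\mathcal V_i|$ points. By A1, the probabilities of neighbouring strata differ by at most a factor $\theta$. Hence
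$$1=\sum_sp_s\le t\sum_s\theta^{\operatorname{dist}(s,\mathcal A)}\le t\sum_w\theta^{(i-|w|)_+}\le t|\mathcal V_i|+t\theta^i(1+\theta^{-1})^k\le\frac12+\frac t{\omega_i}.$$
Thus $\omega_i\le2t$. With $h=\lceil\log_\theta(2nt)\rceil\le K\log\log n$, either $i+h>k$ or $\omega_{i+h}\le1/n$. By (2), $|\mathcal V_i|\le(k+1)^h\max\{1,N_n(k)\}$, and the claim follows. ∎

Let $\mathcal F_B$ be generated by fold 1 and the values of $X_B$ in fold 2. Given $\mathcal F_B$, the two copies $\tilde E_{B,i}$ are independent with a common mean $\bar E_B$. Put $\beta_B=\|\bar E_B-E^l\|$.

**Lemma A.2.** $\ \mathbb E\beta_B^2\le K\big[\kappa_n\{1+N_n(|B|)\}/n+L\sum_{m\in G}\varepsilon_m^2\big]$.

*Proof.* Rare strata are covered by Lemma A.1. Fix a common stratum $s$. By A1 and Chernoff's bound, with probability at least $1-K/n$ it is used and both starting observations exist.

Let $\mathsf h^2(P,Q)=\sum_y\{\sqrt{P(y)}-\sqrt{Q(y)}\}^2$, which is at most $\mathrm{KL}(P\|Q)$. Condition on the existence of the start for $(b,s)$. The start then has law $\mu=P_{bs}$. Let $Q^0_{bs}$ be the final law of the sampler with the same start and the true $E^m$. We may assume $G\neq\emptyset$, since otherwise $\hat u=u$.

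One true update maps a density $f$ relative to $\mu$ to $|G|^{-1}\sum_{m\in G}E_\mu(f\mid X_{-m})$. We have
$$\operatorname{Ent}_\mu f=\operatorname{Ent}_\mu E_\mu(f\mid X_{-m})+E_\mu\operatorname{Ent}_\mu(f\mid X_{-m}).$$
By convexity and A2, each update therefore multiplies the entropy by at most $1-1/(\gamma|G|)$. Since $\mu(y)\ge\eta^d$,
$$\mathrm{KL}(Q^0_{bs}\|\mu)\le d\log(1/\eta)e^{-L/\gamma}\le1/n .$$

Next we compare the two samplers along their paths, following Koehler et al. (2024). Averaged over the start, the true chain is stationary. The divergence between Bernoulli$(p)$ and Bernoulli$(q)$ is at most $(p-q)^2/\{q(1-q)\}$. Data processing and the chain rule give
$$\mathbb E\,\mathrm{KL}(Q^0_{bs}\|Q_{bs})\le\frac L{\eta(1-\eta)}\sum_{m\in G}E_\mu(\hat E^m-E^m)^2 .$$
Consequently,
$$\mathbb E\,\mathsf h^2(P_{bs},Q_{bs})\le\frac2n+KL\sum_{m\in G}E\{(\hat E^m-E^m)^2\mid X_l=b,X_B=s\}.\tag{3}$$

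For fixed $y$, let $\alpha$ and $\alpha'$ be the polar angles of $(\sqrt{P_{0s}},\sqrt{P_{1s}})$ and $(\sqrt{Q_{0s}},\sqrt{Q_{1s}})$. Then $|u-\hat u|=|\sin^2\alpha-\sin^2\alpha'|\le|\sin(\alpha-\alpha')|$. The squared distance between the two vectors is at least $(P_{0s}+P_{1s})\sin^2(\alpha-\alpha')$. Summing over $y$,
$$E\{(\hat u-u)^2\mid X_B=s\}\le\sum_{b=0,1}\mathsf h^2(P_{bs},Q_{bs}).\tag{4}$$

Given $\mathcal F_B$, the values $b_i$ in Step 2 are independent Bernoulli$(\vartheta_s)$. Let $\bar a=\vartheta_s\hat u+(1-\vartheta_s)(1-\hat u)\ge\eta$. On a used stratum, summing a geometric series gives $\bar E_B=\Phi(\vartheta_s,\hat u)\{1-(1-\bar a)^L\}$. Since $|\partial_u\Phi(\vartheta_s,u)|\le1/\eta$,
$$|\bar E_B-E^l|\le\eta^{-1}|\hat u-u|+(1-\eta)^L .$$
Combine this with (3) and (4), multiply by $p_s\le P(X_l=b,X_B=s)/\eta$, and sum over $s$. ∎

For the selected pair, write $D_i=\tilde E_i-E^l$. Put $g=E(\hat\tau-\tau\mid X_{-l})$, so that $\|g\|\le\delta$, and let $e_n=\bar r_n+n^{-1/2}/L$.

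**Lemma A.3.** *For $h\in\{1,\hat\tau'\}$ and $i=1,2$,*
$$\mathbb E|P(hD_1D_2)|\le Ke_n,\qquad\mathbb E|P(gD_1)|\le K\delta\sqrt{e_n},\qquad\mathbb E\|D_i\|^2\le K(e_n+L^{-4}).$$

*Proof.* First fix a candidate $B$, and decompose its errors as $D_i=\bar D+\xi_i$ with $\bar D=\bar E_B-E^l$. Each of the following bounds fails with probability at most $Ke^{-2L}$.

By Chernoff's bound, $n_s\ge n_1p_s/2$ for all common strata. Then $p_s/R_s\le8L/n_1$ for every used stratum. For a rare one this follows from $R_s\ge2L^5$.

For each $z$, Hoeffding's inequality shows that $|\xi_i(z)|>L^{-2}$ with probability at most $2e^{-4L}$. By Markov's inequality, the set of such $z$ has $P$-measure at most $L^{-4}$. Hence $\|\xi_i\|\le2L^{-2}$.

Let $f$ be determined by $\mathcal F_B$ and the other copy. Conditionally, $P(f\xi_i)$ is a sum of independent centred terms, one per group. Their squared ranges sum to at most
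$$\sum_{s\text{ used}}R_s^{-1}[P\{|f|\mathbb 1(X_B=s)\}]^2\le8L\|f\|^2/n_1 .$$
Hoeffding's inequality gives $|P(f\xi_i)|\le KLn^{-1/2}\|f\|$. Apply this to $g$ and to the terms of $D_1D_2=\bar D^2+\bar D\xi_2+D_2\xi_1$. We obtain
$$|P(hD_1D_2)-P(h\bar D^2)|\le KLn^{-1/2}(\beta_B+L^{-2}),\qquad|P(gD_1)|\le\delta(\beta_B+KLn^{-1/2}).\tag{5}$$

After subtracting the fold average of $(X_l-E^l)^2$, which is the same for all candidates, the criterion in Step 3 is an average of $D_1D_2-(X_l-E^l)(D_1+D_2)$. This variable is bounded, has mean $P(D_1D_2)$, and has norm at most $K(\beta_B+L^{-2})$. By Bernstein's inequality and (5), its average differs from $\beta_B^2$ by at most
$$KLn^{-1/2}(\beta_B+L^{-2})\le\tfrac12\beta_B^2+Kn^{-1/2}/L .$$

The same bounds hold for the candidate $(\hat E^l,\hat E^l)$, with $\xi_i=0$ and $\beta\le\varepsilon_l$. There are at most $1+d^{\log_2n}\le1+e^{3L/2}$ candidates. All the bounds therefore hold simultaneously with probability at least $1-K/n$. On that event, the selected candidate satisfies
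$$\beta^2\le3\min_{\text{candidates}}\beta_B^2+Kn^{-1/2}/L .$$
By (2), sets with $|B|>\log_2n$ do not affect $\bar r_n$. Lemma A.2 thus bounds the expectation of the right side by $Ke_n$. The lemma follows from (5) and $\|\xi_i\|\le2L^{-2}$, using $|D_i|\le1$ on the exceptional event. ∎

**Proof of Theorem 1.** Consider one rotation. Since $\tilde\tau^l-\tau^l=\hat\tau'D_2+g$, conditioning on $X_{-l}$ gives
$$P\tilde\phi_\Gamma-\Gamma^l=P\{(\hat\varphi-\tau)(X_l-\tilde E_1)\}+P\{(\hat\tau'D_2+g)D_1\},\qquad P\tilde\phi_\chi-\chi^l=P(D_1D_2).$$
By Lemma A.3, both have expected absolute value at most
$$\rho+Ke_n+K\delta\sqrt{e_n}.\tag{6}$$
The functions $\tilde\phi_\Gamma,\tilde\phi_\chi$ are bounded and independent of fold 4. Averaging over that fold adds an expected error of at most $Kn^{-1/2}$. The risk bound follows from B2, B3, $\delta\sqrt{e_n}\le\delta^2+e_n$ and the lower bounds on $\chi^l$ and $\tilde\chi$.

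Under the additional conditions, (6) is $o(n^{-1/2})$. Lemma A.3 also shows that $\|\tilde\phi_\Gamma-\phi_\Gamma\|$ and $\|\tilde\phi_\chi-\phi_\chi\|$ are $o_p(1)$. By Chebyshev's inequality given folds 1–3, the averages of $\tilde\phi_\Gamma,\tilde\phi_\chi$ over fold 4 differ from those of $\phi_\Gamma,\phi_\chi$ by $o_p(n^{-1/2})$. Averaging the rotations and expanding the ratio gives asymptotic linearity. The same convergence and boundedness give $\tilde\sigma^2-\|\tilde\psi^l\|^2=o_p(1)$, and Lindeberg's theorem gives the normal limit. ∎

## Appendix B: Proof of the lower bound

The upper bound in Theorem 2 follows from Theorem 1. For the lower bound we hide perturbations in rare cells by moment matching (Lepski et al., 1999; Zeng et al., 2024). The cells must be chosen so that all $d$ error constraints hold. Write $r=r_n$.

**The outcome model.** Let $A$, $T$, $C$ and $X$ be independent, with $A$ Bernoulli$(1/2)$ and $T,C$ uniform on $(0,2)$. For a function $\sigma(x_{-l})\in\{-1,0,1\}$ and $|\alpha|\le n^{-1/2}$, let
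$$P(\Delta=j\mid T,C,A,X)=\tfrac12+\tfrac18AX_l\{\sigma(X_{-l})+\alpha\}.$$
Since $E(1-T)_+=1/4$, we have $\tau(x)=x_l(\sigma+\alpha)/32$ and
$$32\,\Omega^l=\alpha+E\{\sigma\operatorname{var}(X_l\mid X_{-l})\}/\chi^l.\tag{7}$$

Take as survival fits the nuisance parameters at $\alpha=0$. Then $|\hat H_{ij}|\le1$, $|\hat\varphi|\le1+4(1+\log2)<8$ and $\delta\le|\alpha|$. The fitted all-cause hazard, censoring law and propensity score are exact. For $i\ne j$ we have $\hat H_{jj}(s)-\hat H_{ij}(s)=1-s$. Hence the sum of integrals in $\hat\varphi$ has conditional mean
$$\int_0^1(1-s)S\,d(\Lambda_j-\hat\Lambda_j)=\int_0^1(F_j-\hat F_j)\,ds$$
given $(A,X)$. Thus $\rho=0$, and Assumption B holds.

The divergence between the laws at $\alpha$ and at $0$ is at most $\alpha^2/15$ per observation. By Pinsker's inequality, the laws of the samples satisfy
$$\mathrm{TV}\le\sqrt n\,|\alpha|/5.\tag{8}$$
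Take $X$ uniform, $\hat E^m=1/2$ and $\sigma=0$. Comparing $\alpha=0$ with $\alpha=n^{-1/2}$ gives the risk bound $K^{-1}n^{-1/2}$. If $r\le n^{-1/2}$, comparing $\alpha=0$ with $\alpha=32\zeta_nr$ gives the testing claim. From now on assume $r>n^{-1/2}$, and put
$$\lambda=e^{-\sqrt{\log n}},\qquad\omega=\lambda/n,\qquad a=1/\log n,\qquad q_0=\eta+a .$$

**Step 1: the cells.** Let $k$ be minimal with $N_n(k)\ge nr/2$. By (2), $k\le\lceil\log_2n\rceil$. Write $N_n(k)=|\mathcal V_{i_0}|$, where $\omega_{i_0}\le1/n$. Let $i_1=\lceil K\sqrt{\log n}\rceil$ and $i=\max(i_0+i_1,\lceil k/2\rceil)$. We have $i\le k$, since otherwise $N_n(k)\le(k+1)^{i_1}=n^{o(1)}$. By (2) and unimodality of the binomial coefficients,
$$\binom ki\ge\frac{nr}{2(k+1)^{i_1+1}} .$$
The factor $(q_0/\eta)^k$ is bounded. If the constant in $i_1$ is large enough, then
$$q_0^i(1-q_0)^{k-i}\le(q_0/\eta)^k\theta^{-i_1}/n\le\omega\le2^{-k}.$$
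So some $q\in[q_0,1/2]$ satisfies $q^i(1-q)^{k-i}=\omega$.

Let $J=\lfloor\min\{\binom ki,nr\}/2\rfloor$, and choose distinct vectors $w_1^+,w_1^-,\dots,w_J^+,w_J^-\in\{0,1\}^k$ with $i$ ones each. Then
$$r\exp(-K\sqrt{\log n}\,\log\log n)\le2J\omega\le\lambda r,\qquad J\ge n^{1/2-o(1)}.\tag{9}$$

**Step 2: distributing the errors.** By (1) and the minimality of $k$, every $B$ with $|B|<k$ satisfies $\sum_{m\notin B\cup\{l\}}\varepsilon_m^2>r/2$. It follows that $[d]\setminus\{l\}$ contains $k$ disjoint blocks, each with $\sum\varepsilon_m^2\ge r/(4k)$. Indeed, if $k$ indices reach this value individually, use singletons. Otherwise discard those that do. The remaining total exceeds $r/2$, and greedy grouping yields $k$ blocks with totals in $[r/(4k),r/(2k))$.

In each block there is an integer $I\ge1$ such that $I$ members satisfy
$$\varepsilon_m^2\ge\frac r{4kI(1+\log n)} .$$
Otherwise, summing the errors in decreasing order would contradict the block total.

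From these members we build a Bernoulli$(q)$ variable $W_b$ for block $b$. Fix an integer $t_0$ with $\eta^{1/t_0}>\eta+1/2$.

- If $I<t_02^{t_0}$, let $W_b$ be one of the members, with success probability $q$.
- Otherwise use the tribes function of Ben-Or and Linial (1985). Let $t$ be maximal with $t2^t\le I$. Form $2^t$ disjoint groups of $t$ members, and let $W_b=1$ when some group consists only of ones. Give these members the success probability $p_0$ that solves $(1-p_0^t)^{2^t}=1-q$. Then $q2^{-t}\le p_0^t\le2^{-t}$, so $q_0\le p_0\le1/2$.

Let all other covariates, including $X_l$, have success probability $1/2$. Let $p^\circ$ be the resulting product law, and take its conditional means as the fits $\hat E^m$.

Let $\iota_m$ be the probability that flipping $X_m$ changes $W=(W_1,\dots,W_k)$. For a member of a tribe, $\iota_m\le2^{1-t}\le4(t+1)/I$. In both constructions, therefore,
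$$\iota_m\le K(\log n)^3\varepsilon_m^2/r.\tag{10}$$

**Step 3: the perturbations.** Put $\sigma=\pm1$ when $W=w_h^\pm$ for some $h$, and $\sigma=0$ otherwise. For $v\in[-a,a]^J$, define
$$p_v(x)=p^\circ(x)(1\pm x_lv_h)\quad\text{when }W=w_h^\pm,$$
and $p_v=p^\circ$ elsewhere. Each pair of cells keeps probability $2\omega$, so $p_v$ is a probability law. Its full conditional probabilities are at least $q_0(1-a)/(1+a)\ge\eta$, which gives A1. The perturbation argument in Section 3 gives A2, because $(1+a)/(1-a)\le\gamma$.

For the error constraints, first note that $\|\hat E^l-E^l\|^2\le2J\omega\le r\le\varepsilon_l^2$. Now let $X_m$ enter $W_b$. Then $E^m\neq\hat E^m$ requires two events: flipping $X_m$ changes $W_b$, and $W_{-b}$ agrees with a chosen vector. Under $p^\circ$ these events are independent, with probabilities $\iota_m$ and at most $2J\omega/\eta$. Since $p_v\le2p^\circ$, (9) and (10) give
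$$\|\hat E^m-E^m\|^2\le2\iota_m\lambda r/\eta\le\varepsilon_m^2.\tag{11}$$
The remaining fits are exact. Hence all these laws belong to $\mathcal P_n(\varepsilon)$.

The cell $w_h^\pm$ contributes $(\omega/2)(1\pm v_h)/(2\pm v_h)$ to $\chi^l$. By (7),
$$32\,\Omega^l=\alpha+\frac\omega{\chi^l}\sum_{h=1}^Jf(v_h),\qquad f(v)=\frac v{4-v^2}.\tag{12}$$

**Step 4: the priors.** Let $R$ be the smallest odd integer with $R\ge2\sqrt{\log n}$, and let $Y$ be binomial$(R,1/2)$. Under the prior $\Pi_0$, the $v_h$ are independent copies of $a(2Y/R-1)$. Under $\Pi_1$, they are independent copies of this variable given that $Y$ is odd. For a smooth function $F$, the mean value theorem for finite differences gives
$$E_1F(v_h)-E_0F(v_h)=2^{-R}\sum_{y=0}^R(-1)^{R-y}\binom RyF\{a(2y/R-1)\}=(a/R)^RF^{(R)}(\xi)$$
for some $|\xi|\le a$. So the moments of order below $R$ agree.

By symmetry, $E_0f(v_h)=0$. The series $f(v)=\sum_{m\ge0}v^{2m+1}/4^{m+1}$ shows that $f^{(R)}\ge R!\,2^{-R-1}$ on $[-a,a]$. Hence
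$$\bar f:=E_1f(v_h)\ge\tfrac12\{a/(2e)\}^R\ge\exp(-K\sqrt{\log n}\,\log\log n).$$

At $\alpha=0$, the likelihood ratio of the sample relative to $v=0$ is a product over $h$ of polynomials in $v_h$. The degree of each is at most the number of observations in pair $h$. The two mixture densities therefore agree whenever every pair contains fewer than $R$ observations. The complementary event has probability at most
$$J\binom nR(2\omega)^R\le n(2\lambda)^R\to0 .$$
So the total variation distance between the mixtures tends to zero.

Under $\Pi_1$, keep $\alpha=0$. Since $J\bar f^2\to\infty$, Chebyshev's inequality gives $\sum_hf(v_h)\ge J\bar f/2$ with probability tending to one. On that event, (9), (12) and $\chi^l\le1/4$ give $\Omega^l\ge J\omega\bar f/16\ge\zeta_nr$.

Under $\Pi_0$, choose $\alpha=-\omega\sum_hf(v_h)/\chi^l$, so that $\Omega^l=0$ exactly. We have $nE_0\alpha^2\le KnJ\omega^2\le K\lambda^2$. Thus $|\alpha|\le\sqrt{\lambda/n}$ with probability tending to one. By (8), this choice changes the law of the sample by $o(1)$ on that event.

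Restrict each prior to its event. The resulting mixtures are supported on the two hypotheses within $\mathcal P_n(\varepsilon)$, and their total variation distance tends to zero. This proves the testing claim. Thresholding an estimator at $\zeta_nr/2$ then gives $\mathfrak R_n^l(\varepsilon)\ge\{1-o(1)\}\zeta_nr/4$. ∎

## Appendix C: The threshold and the examples

**Proof of Corollary 1.** Write $c^*=c^*(\eta)$.

(a) Let $k\le c\log_2n$ and suppose $N_n(k)=|\mathcal V_{i_0}|>0$. Put $x=\max(i_0/k,1/2)$. Since $I_\eta$ is increasing, $kI_\eta(x)\ge\log_2n$, and so $I_\eta(x)\ge1/c>1/c^*$. The definition of $c^*$ forces $2H(x)\le1/c^*$. Therefore
$$N_n(k)\le2^{kH(x)}\le n^{c/(2c^*)} .$$
Take $\varepsilon_m=\|\hat E^m-E^m\|$ and use the set $B\setminus\{l\}$ in $\bar r_n$. This gives $\bar r_n=o(n^{-1/2})$, and Theorem 1 applies.

(b) A set $B$ that omits an index $m\ne l$ with $\varepsilon_m=1$ contributes at least one in (1). Any other set has $k=|B|\ge c\log_2n$. Let $x$ attain the maximum that defines $c^*$. Patterns with $\lceil xk\rceil$ ones have probability at most $2^{-k/c^*}\le1/n$. Their number is $2^{kH(x)-o(k)}\ge n^{c/(2c^*)-o(1)}$. Hence $r_n\ge\min\{1,n^{c/(2c^*)-1-o(1)}\}$, and Theorem 2 applies. ∎

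**Proof of Proposition 1.** Repeat Appendix B with $r=\varepsilon_l^2$, changing only the construction of the cells.

(a) Keep Step 1. In Step 2, use $k$ independent blocks, each of odd size about $K\log n$ and each with a latent binary class. Given the class, the covariates in the block are independent with success probability $q_0$ or $1-q_0$. All full conditional probabilities then lie in $[q_0,1-q_0]$. Let $W_b$ be the majority value in block $b$.

By Hoeffding's inequality, the majority misclassifies the class with probability at most $n^{-2}$, and $\iota_m\le n^{-2}$. The class probability can therefore be chosen so that $P(W_b=1)=q$. Take the full conditionals of this law as fits. Steps 3 and 4 now apply, except for the verification of A2, and (11) holds with $\varepsilon_m=1/n$.

(b) Under $p^\circ$, let all covariates be independent and uniform on their ranges, and let $X_m$ be the continuous one. Put $J=\lfloor nr/2\rfloor$. As cells, take $2J$ disjoint subsets of the range of $X_m$, each symmetric about zero and of probability $\omega$. Then (9) holds. Under every $p_v$, the conditional mean of $X_m$ is zero, and that of every binary covariate other than $X_l$ is $1/2$. All fits except $\hat E^l$ are thus exact, and the rest of Steps 3 and 4 is unchanged. ∎
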